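\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{A short proof of Arpasi's theorem on controllable abelian group codes with information group of prime order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wide-sense homomorphic encoder is a finite state machine whose transitions form an extension $G$ of an information group $U$ by a state group $S$. Its bi-infinite output sequences form a group code.

Suppose that $G$ is abelian, that $U=\Z_p$ with $p$ prime, and that distinct trellis paths give distinct codewords. Arpasi's theorem says that if the code is controllable, then $S$ is a direct sum of copies of $\Z_p$. We give a short proof from the definitions. If $U\subseteq pG$, no transition leaves the subgroup $pS$. Otherwise, no transition leaves the subgroup $\{s\in S: ps=0\}$. Controllability excludes the first case and forces $pS=0$ in the second. Without the assumption on paths the conclusion can fail, but it still holds for a subencoder producing the same code.
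\end{abstract}

\noindent\textbf{Keywords:} group code, homomorphic encoder, trellis, controllability.

\section{Introduction}

Group codes extend convolutional codes from vector spaces to groups. Their encoders have an information group $U$ and a state group $S$, and the transitions form an extension $G=U\boxtimes S$, which need not split \cite{forney,loeliger}. A code is controllable when the past of any codeword can be joined to the future of any other. This requirement limits the groups from which an encoder can be built.

Arpasi \cite[Theorem 7]{arpasi} considers the case where $G$ is abelian and $U=\Z_p$, with $p$ prime. His theorem states that controllability forces $S\cong\Z_p^j$. He identifies codewords with trellis paths \cite[Section 3.1]{arpasi}, and in writing $j\geq1$ he leaves aside the encoder with one state. We make both conventions explicit, and Example \ref{ex:needed} shows that the statement needs them. The argument of \cite{arpasi} passes through five lemmas and several theorems. It describes the extension by a factor set, builds the chain of subgroups reached from zero in $i$ steps, computes their indices, and studies which of them can be cyclic.

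The theorem can also be reached through general structure theory, which covers non-abelian groups as well. Kitchens \cite{kitchens} reduces an irreducible group shift to a full shift by repeated splitting and amalgamation of states. As we recall it, he also shows that for entropy $\log p$ one obtains a group isomorphism with $\Z_p^{\Z}$, which gives the theorem for a connected trellis. Forney and Trott \cite{forney} decompose a strongly controllable code by means of its shortest generator sequences. The chains of reachable subgroups are analysed in \cite{loeliger,mackenthun}.

The argument closest to ours comes from another subject. Brunner and Sidki \cite[Lemma 3]{brunner} show that an abelian, transitive, state-closed torsion group of automorphisms of the $p$-ary tree has exponent $p$. On passing to character groups, our Lemma \ref{lem:prime} becomes a statement of this kind, and the first half of its proof is dual to their use of the invariance of the $p$-torsion subgroup. They obtain the exponent by conjugating the group into the diagonal-topological closure of a cyclic group. Here the single line (\ref{eq:torsion}) finishes the proof.

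Our contribution is thus the proof, not the statement. It tests two explicit subgroups of $S$ against one step of the encoder. It uses no factor sets, chains of subgroups, generator sequences or recodings, and it depends on none of the results cited above.

The paper is arranged as follows. Section 2 defines encoders and their codes. Section 3 derives the one consequence of controllability that we need. Section 4 proves, for a controllable code produced over an abelian extension $G=\Z_p\boxtimes S$, that:
\begin{itemize}
\item if distinct paths give distinct codewords, then $S\cong\Z_p^j$ and $G\cong\Z_p^{j+1}$ for some $j\geq0$;
\item in any case, the code is produced by a subencoder whose groups have this form.
\end{itemize}

\section{Extensions, encoders and group codes}

We write abelian groups additively. For such a group $A$, put
\[
pA=\{pa: a\in A\},\qquad A[p]=\{a\in A: pa=0\}.
\]

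\begin{definition}
An \textbf{extension} $G=U\boxtimes S$ is a group $G$ with a surjective homomorphism $\pi:G\to S$ whose kernel is identified with $U$.
\end{definition}

When the elements of $G$ are written as pairs $(u,s)$, as in \cite{arpasi}, we have $\pi(u,s)=s$.

\begin{definition}\label{def:encoder}
A \textbf{wide-sense homomorphic encoder} (WSHE) $M=(U,S,Y,\nu,\omega)$ consists of finite groups $U,S,Y$, an extension $G=U\boxtimes S$, a surjective homomorphism $\nu:G\to S$ and a homomorphism $\omega:G\to Y$, such that $g\mapsto(\pi(g),\omega(g),\nu(g))$ is injective.
\end{definition}

Throughout the paper $G$ is abelian. Its images $S$ and $\omega(G)$ are then abelian too, and we may take $Y=\omega(G)$.

An element $g\in G$ is a \emph{transition} from the state $\pi(g)$ to the state $\nu(g)$, with output $\omega(g)$. A \emph{path} of the trellis is a sequence $\bm b=\{b_i\}_{i\in\Z}$ in $G$ with $\nu(b_i)=\pi(b_{i+1})$ for all $i$. Its state at time $i$ is $\pi(b_i)$, and its \emph{codeword} is $\omega(\bm b)=\{\omega(b_i)\}_{i\in\Z}$. The paths form a group under termwise addition, and their codewords form the \emph{group code} $\C$ produced by $M$. Since $\pi$ and $\nu$ are surjective, every state lies on some path.

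The identification of codewords with paths made in \cite{arpasi} is the condition
\begin{equation}\label{eq:P}
\text{distinct paths have distinct codewords.}\tag{P}
\end{equation}

\section{Controllable codes and closed subgroups}

\begin{definition}
The code $\C$ is \textbf{controllable} if there is an integer $L>1$ with the following property. For any $\bm y',\bm y\in\C$ there are $k\in\Z$ and $\bm z\in\C$ such that $z_i=y'_i$ for $i<k$ and $z_i=y_i$ for $i\geq k+L$.
\end{definition}

Take $\bm y'=\bm0$ and write $\bm y=\bm z+(\bm y-\bm z)$. This gives a standard fact (see, for instance, \cite[Definition 1.2]{ferrer}): each word of a controllable code is a sum of two codewords, each vanishing on a half-line of $\Z$.

\begin{definition}
A subgroup $T$ of $S$ is \textbf{closed} if no transition leaves it, that is, if $\pi(g)\in T$ implies $\nu(g)\in T$.
\end{definition}

The next lemma is a form of the familiar link between controllability and connectedness of the trellis; compare \cite[Theorem 2]{arpasi}.

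\begin{lemma}\label{lem:closed}
Let $\C$ be controllable and let $T$ be a closed subgroup. Then every codeword comes from a path with all its states in $T$. If (\ref{eq:P}) holds, then $T=S$.
\end{lemma}

\begin{proof}
We have $\pi^{-1}(T)\subseteq\nu^{-1}(T)$. Both sets have $|T||G|/|S|$ elements, so
\begin{equation}\label{eq:both}
\pi^{-1}(T)=\nu^{-1}(T).
\end{equation}
Hence a path with one state in $T$ has all its states in $T$.

By the decomposition above, it is enough to treat a codeword $\omega(\bm b)$ that vanishes on a half-line. As $S$ is finite, this half-line contains times $m<n$ with $\pi(b_m)=\pi(b_n)$. Extending $b_m,\dots,b_{n-1}$ periodically in both directions gives a path $\bm c$ with $\omega(\bm c)=\bm0$. The path $\bm b-\bm c$ has the same codeword as $\bm b$, and its state at time $m$ is $0\in T$. This proves the first claim.

Under (\ref{eq:P}) it follows that every path has all its states in $T$. Every state lies on a path, so $T=S$.
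\end{proof}

\section{Abelian encoders with information group $\Z_p$}

In this section $G=U\boxtimes S$ is abelian and $U=\ker\pi\cong\Z_p$, with $p$ prime.

\begin{lemma}\label{lem:prime}
If $S$ is the only closed subgroup, then $pG=0$.
\end{lemma}

\begin{proof}
Since $U$ has prime order, either $U\subseteq pG$ or $U\cap pG=0$.

Suppose that $U\subseteq pG$. Then $\pi^{-1}(pS)=pG+U=pG$, which $\nu$ maps into $pS$. So $pS$ is closed, whence $pS=S$ and $pG=\pi^{-1}(S)=G$. This is impossible, because $G$ is finite and multiplication by $p$ kills $U\neq0$.

Therefore $U\cap pG=0$, and for every $g\in G$,
\begin{equation}\label{eq:torsion}
p\,\pi(g)=0\ \Longrightarrow\ pg\in U\cap pG=0\ \Longrightarrow\ p\,\nu(g)=0.
\end{equation}
So $S[p]$ is closed, whence $S[p]=S$. The first implication in (\ref{eq:torsion}) now gives $pg=0$ for all $g$.
\end{proof}

\begin{theorem}[Arpasi]\label{theo:main}
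Let $M=(\Z_p,S,Y,\nu,\omega)$, with $p$ prime, be a WSHE over an abelian extension $G=\Z_p\boxtimes S$, satisfying (\ref{eq:P}). If its code is controllable, then $S\cong\Z_p^j$ and $G\cong\Z_p^{j+1}$ for some $j$, with $j\geq1$ unless $M$ has only one state.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:closed} and \ref{lem:prime} give $pG=0$. Thus $G$ is a finite vector space over $\Z_p$, and $S$ is its quotient by the line $U$.
\end{proof}

This completes the proof of the main result. If controllability is instead taken to mean that any two states are connected in the trellis, as in \cite{mackenthun}, then Lemma \ref{lem:prime} applies at once and (\ref{eq:P}) is not needed. With controllability defined on codewords, (\ref{eq:P}) cannot simply be omitted.

\begin{example}\label{ex:needed}
For any finite abelian group $S$, let $G=\Z_p\oplus S$, $\nu(u,s)=s$ and $\omega(u,s)=u$. This is a WSHE, and its code $\Z_p^{\Z}$ is controllable. The choice $S=\Z_{p^2}$ shows that (\ref{eq:P}) does not follow from Definition \ref{def:encoder}, and that Theorem \ref{theo:main} fails without it. The choice $S=0$ satisfies (\ref{eq:P}) and gives $j=0$.
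\end{example}

Such a failure is always due to superfluous states.

\begin{corollary}
Let a WSHE $M$ over an abelian extension $\Z_p\boxtimes S$, with $p$ prime, produce a controllable code $\C$. Then, whether or not (\ref{eq:P}) holds, there is a subgroup $R\cong\Z_p^j$ of $S$, with $j\geq0$, such that $\pi^{-1}(R)\cong\Z_p^{j+1}$ and the restriction of $M$ to $\pi^{-1}(R)$ is a WSHE producing $\C$.
\end{corollary}

\begin{proof}
Let $R$ be a closed subgroup of least order. By (\ref{eq:both}), both $\pi$ and $\nu$ map $\pi^{-1}(R)$ onto $R$. So the restriction is a WSHE with information group $U$ and state group $R$, and it produces $\C$ by Lemma \ref{lem:closed}. Its closed subgroups are also closed for $M$, so $R$ is the only one. Now apply Lemma \ref{lem:prime} to the restriction.
\end{proof}

\section{Conclusions}

For an abelian extension $G=\Z_p\boxtimes S$, at least one of the subgroups $pS$ and $S[p]$ is closed, and Theorem \ref{theo:main} follows from this. Which of the two to use depends only on the extension, not on $\nu$ or $\omega$. Primality enters Lemma \ref{lem:prime} only through the alternative $U\subseteq pG$ or $U\cap pG=0$. For the information groups $\Z_p^n$ and $\Z_{pn}$ proposed for study in \cite{arpasi}, the intersection $U\cap pG$ can lie strictly between $0$ and $U$, and we do not treat those cases here.

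\begin{thebibliography}{9}

\bibitem{forney}
G. D. Forney, Jr. and M. D. Trott.
The dynamics of group codes: state spaces, trellis diagrams, and canonical encoders.
\emph{IEEE Trans. Inform. Theory}, 39:1491--1513, 1993.

\bibitem{loeliger}
H.-A. Loeliger and T. Mittelholzer.
Convolutional codes over groups.
\emph{IEEE Trans. Inform. Theory}, 42:1660--1686, 1996.

\bibitem{arpasi}
J. P. Arpasi.
On the control of abelian group codes with information group of prime order.
arXiv:1208.0805, 2012.

\bibitem{kitchens}
B. Kitchens.
Expansive dynamics on zero-dimensional groups.
\emph{Ergodic Theory Dynam. Systems}, 7:249--261, 1987.

\bibitem{mackenthun}
K. M. Mackenthun, Jr.
On strongly controllable group codes and mixing group shifts: solvable groups, translation nets, and algorithms.
arXiv:0802.2723, 2008.

\bibitem{brunner}
A. M. Brunner and S. N. Sidki.
Abelian state-closed subgroups of automorphisms of $m$-ary trees.
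arXiv:0906.3450, 2009.

\bibitem{ferrer}
M. V. Ferrer and S. Hern\'andez.
Homomorphic encoders of profinite abelian groups II.
arXiv:2111.15586, 2021.

\end{thebibliography}
\end{document}
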